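\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OSSI}{\mathrm{OSSI}}
\newcommand{\OSS}{\mathrm{OSS}}
\newcommand{\GIP}{\mathrm{GIP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computing or Approximating Social Surplus in Sponsored Search Auctions Requires Communication, Even with Randomness and Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sponsored search auction with $n$ slots and tick size $2^{-m}$, and let $N=\binom{2^m+n-1}{n}$. We show that comparing the optimal social surplus with a threshold requires $\log_2N-O(n+m)$ bits of communication between the website and the bidders, even if they share randomness and entanglement and may err with probability $1/3$. This is optimal up to a factor $1+o(1)$ when $n$ and $2^m/n$ tend to infinity. Evren (2023) proved such a bound for deterministic protocols, whose cost we determine exactly.

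For $2^m\ge n$, we also determine the cost of estimating the surplus with additive error of order $\eps n2^{2m}$. Let $\beta$ be $2$, $5/2$ or $3$ for deterministic, randomized or entanglement-assisted protocols, respectively. The cost is $\Theta(\eps^{-1/\beta})$ for $n^{-\beta}\le\eps\le1/5$. For smaller $\eps$ it is $n\log_2L\pm O(n+\log L)$, where $L=\min\{2^m/n,\,1/(\eps n^\beta)\}$. The randomized exponent $2/5$ was known from work on distributed estimation.
\end{abstract}

\textbf{Keywords:} communication complexity, sponsored search auctions, optimal social surplus, approximation, entanglement, Hausdorff--Young inequality

\textbf{2012 ACM Classification:} Theory of computation $\rightarrow$ Communication complexity; Theory of computation $\rightarrow$ Computational pricing and auctions

\section{Introduction}

In a sponsored search auction \citep{EOS07}, a website assigns $n$ advertising slots to $n$ bidders. A slot is described by its click-through rate and a bidder by her value per click. The social surplus is largest when better slots go to bidders with higher values, so the optimal surplus is the inner product of two sorted lists. If the website holds one list and the bidders hold the other, the two sides must communicate to learn this number.

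\citet{Evren23} asked how much communication they need when the bidders can pool their information for free. With tick size $2^{-m}$ there are $N=\binom{2^m+n-1}{n}$ sorted lists of bids, so about $\log_2N$ bits suffice. Evren's main theorem states that a deterministic protocol needs $\log_2N-2m\log_2n$ bits just to compare the optimal surplus with a threshold. Its proof is a reduction from testing two multisets for equality. That test costs $O(1)$ bits with shared randomness, and the probabilistic setting is left there for future work.

We ask whether the two sides can do better if they accept a chance of error, an approximate answer, or both.

\begin{theorem}[Informal, see Theorem \ref{main} for the formal version]
When $n$ and $2^m/n$ are large, sending the sorted bids uses the fewest bits possible up to a factor $1+o(1)$, even among bounded-error protocols with shared randomness and entanglement.

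More generally, let $2^m\ge n$, and allow an additive error of a small fraction $\eps$ of the range of the surplus. As $\eps$ decreases, the number of bits required first grows like $\eps^{-1/\beta}$, then has leading term $n\log_2(1/(\eps n^\beta))$, and finally levels off at the cost of sending the bids. Here $\beta=2$ for deterministic protocols, $\beta=5/2$ with randomness, and $\beta=3$ with entanglement.
\end{theorem}

This strengthens Evren's theorem in three ways. First, the lower bound holds for much more powerful protocols with no loss in its leading constant. Second, it covers additive approximation at every accuracy, with matching protocols. Randomness and entanglement give polynomial savings for a rough estimate, and these savings become a lower-order term for the exact answer. Third, in the original deterministic setting we close the gap of $2m\log_2n$ bits for all $m$ and $n$.

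\subsection{Related Literature}

The communication needed for efficient or stable allocations was studied by \citet{NS06} and \citet{GNOR19}, among others. We take the model and the threshold problem from \citet{Evren23}. Our exact deterministic bound reuses that paper's idea of taking a sum of squares as the threshold.

The closest work on approximation is by \citet{GMRSW25}. Their two parties hold distributions on an interval and estimate $\E|s-t|$ for independent samples $s,t$. They give matching randomized upper and lower bounds with exponent $2/5$. Estimating the surplus is a discrete instance of this problem: the normalized surplus equals $\E\min\{s,t\}$, where $s$ and $t$ are the fractions of slots and of bidders above independent uniform levels. The randomized case of part 3 of Theorem \ref{main} is therefore essentially theirs. Our protocol also shares with their debiasing method the idea of correcting first-order errors locally. Their lower bound comes from the Gap-Hamming theorem of \citet{CR12} and gives at most order $n$ bits in our setting. Our main contribution is the range from there up to $\log_2N$, with the sharp leading constant.

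Several papers study inner products of unsorted vectors. \citet{HHL20} and \citet{ACHS24} show that, in a small fixed dimension, finding the sign of an integer inner product takes a constant fraction of the input length even with randomness. \citet{AK17} and \citet{PS20} treat high dimension and high precision for sketches and one-way protocols. \citet{RY22} use Fourier analysis to show that inner products of sign vectors are smoothly distributed on large rectangles. Our lower bound is also a smoothness argument. It combines the factorization of acceptance probabilities of \citet{LS09} with Plancherel's theorem and, for randomized protocols, uses the sharp Hausdorff--Young inequality of \citet{Beckner75}.

Section \ref{model} gives the definitions and the results we quote. Section \ref{results} states and proves the main theorem, and Section \ref{discussion} lists what remains open.

\section{The Model and Preliminaries}\label{model}

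Logarithms are in base $2$, vector norms are Euclidean, and all implied constants are absolute.

\subsection{Communication Complexity}

We work in the two-party model of \citet{Yao79}; see \citet{KN97} for background. Alice and Bob exchange bits in any number of rounds. The \textbf{cost} of a protocol is the largest number of bits exchanged. The output must be determined by the transcript and the public coins, if there are any. We use three measures.
\begin{itemize}
\item $\D$ is the least cost of a \textbf{deterministic} protocol that is always correct.
\item $\R$ is the least cost of a \textbf{randomized} protocol, which uses public coins and errs with probability at most $1/3$ on each input.
\item $\R^*$ is the least cost of an \textbf{entanglement-assisted} protocol. This is a randomized protocol in which the parties also share a finite-dimensional quantum state, independent of the inputs, and apply local quantum operations. The messages are still bits.
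\end{itemize}
Thus $\R^*\le\R\le\D$. Throughout the paper, $(\CC,\beta)$ denotes one of the pairs
\[
(\D,2),\qquad(\R,5/2),\qquad(\R^*,3).
\]

Write $\chi(t)=e^{2\pi it}$ and $\widehat f(\xi)=\int f(x)\chi(-\ip{\xi}{x})\,dx$. We quote three results.

\begin{lemma}[\citealp{Beckner75}]\label{beckner}
Let $2\le q<\infty$ and $1/p+1/q=1$. Every $f\in L^p(\mathbb R^d)$ satisfies
\[
\|\widehat f\|_q\le\big(p^{1/p}q^{-1/q}\big)^{d/2}\|f\|_p\le(e/q)^{d/(2q)}\|f\|_p .
\]
\end{lemma}

The second inequality holds because $p^{q/p}=(1+\frac1{q-1})^{q-1}\le e$.

\begin{lemma}[Birman and Solomjak; see {\citealp[Theorem 2.7.5]{VW96}}]\label{entropy}
For $0<\eta\le1$, the non-increasing functions from $[0,1]$ to $[0,1]$ can be covered by $2^{O(1/\eta)}$ balls of radius $\eta$ in $L^2[0,1]$.
\end{lemma}

\begin{lemma}[\citealp{LC19}]\label{simulation}
Let $H=\sum_j\alpha_jU_j$ be Hermitian, where there are $O(1)$ unitaries $U_j$ and $\sum_j|\alpha_j|=O(1)$. A controlled $e^{i\tau H}$ can be implemented to any fixed precision using $O(1+|\tau|)$ controlled applications of the $U_j^{\pm1}$. All other gates are independent of the $U_j$ and act on the control and $O(1)$ ancilla qubits.
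\end{lemma}

\subsection{Sponsored Search Auctions and Our Model}

Let $m,n\ge1$ and $M=2^m$. Following \citet{Evren23}, we assume truthful bids, treat the bidders as one party, and scale the click-through rates by $M$. Let $G$ be the set of non-increasing sequences in $\{0,\dots,M-1\}^n$, so that $|G|=N=\binom{M+n-1}{n}$. The website (Alice) holds the rates $a\in G$ and the bidders (Bob) hold the values $b\in G$. By the rearrangement inequality, the optimal social surplus is
\[
S=\ip ab,\qquad 0\le S<nM^2 .
\]

For $\eps\ge0$ we consider two problems.
\begin{itemize}
\item In the \textbf{Optimal Social Surplus Problem} $\OSS_\eps$, the output must be a number within $\eps nM^2/2$ of $S$.
\item In the \textbf{Optimal Social Surplus Inequality Problem} $\OSSI_\eps$, Alice also holds an integer $0\le c<nM^2$. The output must be $1$ if $S\ge c$ and $0$ if $S<c-\eps nM^2$. Otherwise either output is allowed.
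\end{itemize}
Evren's problem is $\OSSI=\OSSI_0$. Alice can compare an estimate with $c-\eps nM^2/2$ and announce the result, so
\begin{equation}\label{compare}
\CC(\OSSI_\eps)\le\CC(\OSS_\eps)+1 .
\end{equation}
We will also use the bound
\begin{equation}\label{count}
\log N\le n\log\big(e(1+M/n)\big).
\end{equation}

\section{Main Results and Their Proofs}\label{results}

\begin{theorem}[Formal Version]\label{main}
Let there be $n$ slots and let the tick size be $1/M=2^{-m}$.
\begin{enumerate}
\item \emph{Exact answers.} For all $m,n\ge1$,
\[
\D(\OSSI)=\lceil\log N\rceil+1,\qquad \R(\OSSI)\ge\R^*(\OSSI)\ge\log N-O(n+m).
\]
\item \emph{Fine approximation.} Suppose that $M\ge n$ and $0\le\eps\le\min\{n^{-\beta},1/5\}$. Put $L=\min\{M/n,\,1/(\eps n^\beta)\}$, where $1/0=\infty$. Then
\[
\CC(\OSS_\eps)=n\log L\pm O(n+\log L).
\]
The same bounds hold for $\OSSI_\eps$, except that for $\CC=\R$ the lower bound is smaller by $\frac n2\log\log(4L)$.
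\item \emph{Coarse approximation.} Suppose that $M\ge n$ and $n^{-\beta}\le\eps\le1/5$. Then $\CC(\OSS_\eps)$ and $\CC(\OSSI_\eps)$ are both $\Theta(\eps^{-1/\beta})$.
\end{enumerate}
\end{theorem}

The $+1$ in part 1 is the bit that announces the answer, which Evren's upper bound does not count. In part 2, all six complexities are $(1+o(1))\,n\log L$ as $n,L\to\infty$, at any relative rate.

The proof goes through an auxiliary problem about unsorted real vectors. In Section \ref{gip} we give a protocol for estimating inner products and prove a lower bound for the auxiliary problem. In Section \ref{red} we reduce that problem to $\OSSI_\eps$ and prove Theorem \ref{main}. The inner product protocol is used both in the upper bounds and in the reduction, where it corrects a rounding error.

\subsection{The Gap Inner Product Problem (GIP)}\label{gip}

Let $Q=[-\frac12,\frac12)^d$. In the \textbf{Gap Inner Product Problem} $\GIP(d,\Delta)$, Alice holds $x\in Q$, Bob holds $y\in Q$, and both know a real number $z$. They must output $1$ if $\ip xy\ge z+\Delta$ and $0$ if $\ip xy\le z-\Delta$. Protocols on real inputs are assumed to be measurable in $(x,y,z)$, as are all those we construct.

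We begin with the protocol. Its randomized case is the standard random hyperplane method \citep[see][]{GW95,CR12}. In the entangled case we avoid a logarithmic overhead by using an expander, an idea found in \citet{AHLNSV14} and \citet{CCHMPW22}. The analysis follows the effective spectral gap arguments of \citet{LMRSS11}.

\begin{lemma}\label{estimate}
Let Alice and Bob hold vectors $x,y$ of norm at most $1$, in any finite dimension, and let $t\ge1$. In model $\CC$ they can estimate $\ip xy$ within $t^{2-\beta}$ at cost $O(t)$. The failure probability is at most $0.01$, and it is zero for $\CC=\D$.
\end{lemma}

\begin{proof}
For $\CC=\D$, output $0$. Otherwise put $\gamma=t^{2-\beta}/4$. By giving each party a separate extra coordinate, we may assume that $x,y$ are unit vectors. A standard Gaussian vector $\xi$ satisfies
\[
\E\big[\operatorname{sgn}\ip\xi x\operatorname{sgn}\ip\xi y\big]=\tfrac2\pi\arcsin\ip xy .
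\]
Symmetric differences of two halfspaces have finite VC dimension. Hence, for a large perfect square $J$, we can fix $\xi_1,\dots,\xi_J$ so that for all $x,y$ the number
\[
\mu=\frac1J\sum_{i=1}^JX_iY_i,\qquad X_i=\operatorname{sgn}\ip{\xi_i}x,\quad Y_i=\operatorname{sgn}\ip{\xi_i}y,
\]
is within $\gamma$ of this expectation. It suffices to find $\tilde\mu$ within $\gamma$ of $\mu$, because $\sin(\pi\tilde\mu/2)$ is then within $\pi\gamma\le t^{2-\beta}$ of $\ip xy$. For $\CC=\R$, sample $O(\gamma^{-2})=O(t)$ indices. From now on let $\CC=\R^*$.

\emph{A test.} Given public $z\in[-1,1]$ and $0<\eta\le1$, put $\nu=\mu-z$. We show how to distinguish $|\nu|\le\eta$ from $|\nu|\ge50\eta$ at cost $O(1/\eta)$.

Let $u=J^{-1/2}(1,\dots,1)$. Let $A$ be a symmetric $J\times J$ matrix that is an average of $O(1)$ permutation matrices and has norm at most $1/2$ on $u^\perp$. A constant power of the expander of \citet{GG81} gives such a matrix. Define
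\[
Z=\operatorname{diag}(X_iY_i)-zI,\qquad
H=\begin{pmatrix}Z&I-A\\ I-A&0\end{pmatrix},\qquad \psi=(u,0).
\]
The vector $\nu u-Zu$ is orthogonal to $u$ and has norm at most $1$. It therefore equals $(I-A)w$ for some $w$ with $\|w\|\le2$. The vector $v=(u,w)$ satisfies
\[
Hv=\nu\psi,\qquad\ip v\psi=1,\qquad\|v\|^2\le5 .
\]
Let $T=1/(2\eta)$ and $F=\operatorname{sinc}(TH)$, where $\operatorname{sinc}s=(\sin s)/s$. If $|\nu|\le\eta$, the inequality $|1-\operatorname{sinc}s|\le|s|$ gives $\ip v{F\psi}\ge1-T\|Hv\|\ge1/2$, so $\|F\psi\|^2\ge1/20$. If $|\nu|\ge50\eta$, then
\[
\|F\psi\|^2=\frac{\|\sin(TH)v\|^2}{T^2\nu^2}\le\frac1{125}.
\]
Now $F^2=\E\,e^{i\tau H}$, where $\tau$ is the sum of two independent uniform variables on $[-T,T]$. So the Hadamard test for $e^{i\tau H}$ on $\psi$ returns a sign with mean $\|F\psi\|^2$. If we implement it so that the mean changes by at most $0.01$, a constant number of repetitions separates the two cases with probability at least $2/3$.

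To implement it, store each basis vector $|i\rangle$ of $\mathbb C^J$ as $|i\rangle|i\rangle$, with one copy held by each party. Then $u$ is a shared maximally entangled state. Alice keeps the $O(1)$ other qubits. The matrix $H$ is a linear combination, with bounded coefficients, of $O(1)$ unitaries. Each is a one-qubit gate tensored with a permutation matrix or with $\operatorname{diag}(X_iY_i)$. To apply a controlled copy of one of them, Alice applies the one-qubit gate and either the permutation or the phase $X_i$. She teleports the control qubits to Bob, who applies the permutation or the phase $Y_i$ and teleports them back. This costs $O(1)$ bits. By Lemma \ref{simulation}, the test costs $O(1/\eta)$ bits.

\emph{From tests to an estimate.} Let $\ell=\lceil\log(1/\gamma)\rceil$ and $z_0=0$. At stage $j=1,\dots,\ell$ we start from $z_{j-1}$ with $|\mu-z_{j-1}|\le2^{1-j}$ and take $\eta=2^{-j}/50$. We test $O(1)$ candidates in $[-1,1]$, one of which is within $\eta$ of $\mu$, and let $z_j$ be any accepted candidate. If all tests are correct, such a candidate exists and $|\mu-z_j|\le2^{-j}$. Repeating each test $O(\ell-j+1)$ times makes the failure probability of stage $j$ at most $2^{-(\ell-j+1)}/100$. The total cost is $\sum_jO(2^j(\ell-j+1))=O(2^\ell)=O(t)$.
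\end{proof}

We turn to the lower bound. The next lemma says that a short protocol has little correlation with a rapidly oscillating function of the inner product.

\begin{lemma}\label{fourier}
Consider a protocol of cost at most $C$ on $Q\times Q$ whose output is a complex number of modulus at most $1$. Let $P(x,y)$ be its expected output. For $\theta\ne0$, put
\[
I(\theta)=\int_Q\int_QP(x,y)\,\chi(-\theta\ip xy)\,dx\,dy .
\]
\begin{enumerate}
\item[(a)] In all three models, $|I(\theta)|^2\le2^C|\theta|^{-d}$.
\item[(b)] Without entanglement, $|I(\theta)|^q\le2^C(e/q)^{d/2}|\theta|^{-d}$ for every $q\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, we may fix the public coins.

(a) We may take the shared state $\Psi$ to be pure. For a transcript $w$, let $\phi(w)$ be the output, and let $\ell_A(w)$ and $\ell_B(w)$ count the bits sent by Alice and by Bob. The probability of $w$ is $\ip\Psi{(A_w(x)\otimes B_w(y))\Psi}$ for local operators $0\preceq A_w(x),B_w(y)\preceq I$. Replacing one party's messages by fair coins turns the other party's strategy into a measurement, so
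\[
\sum_w2^{-\ell_B(w)}A_w(x)=I,\qquad\sum_w2^{-\ell_A(w)}B_w(y)=I .
\]
We have $P(x,y)=\ip{U(x)}{V(y)}$, where
\[
U(x)=\bigoplus_w2^{-\ell_B(w)/2}(A_w(x)\otimes I)\Psi,\qquad
V(y)=\bigoplus_w\phi(w)2^{\ell_B(w)/2}(I\otimes B_w(y))\Psi .
\]
Since $A_w^2\preceq A_w$, $B_w^2\preceq B_w$ and $\ell_A+\ell_B\le C$, we get $\|U(x)\|^2\le1$ and $\|V(y)\|^2\le2^C$. Extend $V$ by zero outside $Q$. Then $I(\theta)=\int_Q\ip{U(x)}{\widehat V(\theta x)}\,dx$. By Cauchy--Schwarz and Plancherel's theorem, $|I(\theta)|^2\le|\theta|^{-d}\int\|V\|^2\le2^C|\theta|^{-d}$.

(b) The protocol partitions $Q\times Q$ into at most $2^C$ rectangles, on each of which the output is constant. Let $1/p+1/q=1$. For a rectangle $A\times B$, H\"older's inequality and Lemma \ref{beckner} give
\[
\Big|\int_A\widehat{\mathbf 1_B}(\theta x)\,dx\Big|
\le|A|^{1/p}|\theta|^{-d/q}\|\widehat{\mathbf 1_B}\|_q
\le(|A||B|)^{1/p}(e/q)^{d/(2q)}|\theta|^{-d/q}.
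\]
The volumes $|A||B|$ sum to $1$. By H\"older's inequality again, their $(1/p)$-th powers sum to at most $2^{C/q}$.
\end{proof}

\begin{theorem}\label{giplower}
Let $d\ge4$, $L\ge4$ and $\Delta=d^{3-\beta}/L$.
\begin{enumerate}
\item[(a)] Suppose a protocol of cost $C$ in model $\CC$ solves $\GIP(d,\Delta)$ with error at most $0.35$, and with no error if $\CC=\D$. Then $C\ge d\log L-O(d+\log L)$ for $\CC\in\{\D,\R^*\}$, and $C\ge d\log L-\frac d2\log\log L-O(d+\log L)$ for $\CC=\R$.
\item[(b)] For $\CC=\R$, estimating $\ip xy$ on $Q\times Q$ within $\Delta$, with failure probability at most $0.35$, costs at least $d\log L-O(d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x,y$ be independent and uniform on $Q$, and let $s=\ip xy$.

(a) We study the acceptance probability as a function of the amount by which $s$ exceeds the threshold. Correctness makes this function jump near zero, while Lemma \ref{fourier} makes it nearly smooth if $C$ is small.

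Let $P_z(x,y)$ be the acceptance probability for threshold $z$. Put $\Gamma=\sqrt d+2\Delta$ and
\[
\Phi(u)=\E\big[P_{s-u}(x,y)\,\mathbf 1\{|s-u|\le\Gamma\}\big].
\]
This function has compact support and values in $[0,1]$. Since $\E s^2=d/144$, we have $\Pr[|s|>\sqrt d]\le1/144$. Therefore
\begin{equation}\label{jump}
\Phi\ge0.64\ \text{ on }[\Delta,2\Delta],\qquad \Phi\le0.35\ \text{ on }(-\infty,-\Delta],
\end{equation}
and $0.35$ can be replaced by $0$ when $\CC=\D$.

Substituting $z=s-u$ gives
\[
\widehat\Phi(\theta)=\int_{-\Gamma}^{\Gamma}\chi(\theta z)\,\E\big[P_z(x,y)\chi(-\theta s)\big]\,dz .
\]
Set
\[
\begin{array}{lll}
k=d/2, & \lambda=2^{C/d} & \text{if }\CC\in\{\D,\R^*\},\\[2pt]
k=\min\{d/2,\log L\},\quad & \lambda=2^{C/d}\sqrt{ek/d}\quad & \text{if }\CC=\R .
\end{array}
\]
In both cases $k\ge2$. Lemma \ref{fourier}, with $q=d/k$ in the second case, yields $|\widehat\Phi(\theta)|\le2\Gamma(\lambda/|\theta|)^k$.

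For $\tau>0$, let $F_\tau$ be the Fej\'er kernel, the probability density with $\widehat F_\tau(\theta)=\max\{0,1-|\theta|/\tau\}$. Put $\Phi_0=\Phi*(2F_{2\tau}-F_\tau)$. The transform of $2F_{2\tau}-F_\tau$ takes values in $[0,1]$, equals $1$ on $[-\tau,\tau]$, and vanishes outside $[-2\tau,2\tau]$. By Fourier inversion, almost everywhere
\begin{equation}\label{tail}
|\Phi-\Phi_0|\le\int_{|\theta|>\tau}|\widehat\Phi(\theta)|\,d\theta\le\delta,\qquad\text{where }\delta=4\Gamma\tau(\lambda/\tau)^k .
\end{equation}
As $\Phi_0$ is continuous, it satisfies the bounds \eqref{jump} up to an error $\delta$ at every point of the two intervals. Moreover $|\Phi_0|\le3$, so Bernstein's inequality for band-limited functions gives
\begin{equation}\label{bernstein}
|\Phi_0^{(j)}|\le3(4\pi\tau)^j\qquad(j\ge1).
\end{equation}

\emph{The models $\R$ and $\R^*$.} Take $\tau=1/(1000\Delta)$. Then
\[
0.29-2\delta\le\Phi_0(\Delta)-\Phi_0(-\Delta)\le24\pi\tau\Delta<0.09 ,
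\]
so $\delta>0.1$. Hence $(\tau/\lambda)^k\le40\Gamma\tau\le\sqrt d/\Delta$, that is,
\[
d\log\lambda\ge d\log\tau-\frac dk\log\frac{\sqrt d}\Delta .
\]
For $\R^*$ we have $\Delta=1/L$, and this reads $C\ge d\log(L/1000)-2\log(\sqrt d\,L)$. For $\R$ we have $\Delta=\sqrt d/L$. The terms in $\log d$ cancel, leaving
\[
C\ge d\log L-\frac d2\log k-\frac dk\log L-O(d).
\]
The claim follows because $k\le\log L$ and $\frac dk\log L\le d+2\log L$.

\emph{The model $\D$.} Here $\Delta=d/L$, and we take $\tau=d/(1000\Delta)=L/1000$. Let $\Pi$ be the polynomial of degree less than $d$ that agrees with $\Phi_0$ at the points $u_j=-\Delta-j\Delta/d$, for $0\le j<d$. We have $|\Phi_0(u_j)|\le\delta$ and $|\Delta-u_j|\le3\Delta$. Lagrange's formula gives
\[
|\Pi(\Delta)|\le\delta\sum_{j=0}^{d-1}\frac{(3d)^{d-1}}{j!\,(d-1-j)!}=\delta\,\frac{(6d)^{d-1}}{(d-1)!}\le\frac{(6e)^d}6\,\delta .
\]
By \eqref{bernstein}, the interpolation remainder satisfies
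\[
|\Phi_0(\Delta)-\Pi(\Delta)|\le\frac{3(4\pi\tau)^d(3\Delta)^d}{d!}\le3\Big(\frac{12\pi e}{1000}\Big)^d<0.04 .
\]
Since $\Phi_0(\Delta)\ge0.64-\delta$, we obtain $17^d\delta\ge0.6$. Also $\Gamma\tau\le dL$, so the definition of $\delta$ gives $(\tau/\lambda)^{d/2}\le7\cdot17^d\,dL$. Thus
\[
C=d\log\lambda\ge d\log(L/1000)-2\log(7\cdot17^d\,dL)=d\log L-O(d+\log L).
\]

(b) Let $\tilde s$ be the estimate produced by a protocol of cost $C$, and let $\theta=1/(20\Delta)$. Regard $\chi(\theta\tilde s)$ as the output. Then
\[
\operatorname{Re}I(\theta)=\E\cos\big(2\pi\theta(\tilde s-s)\big)\ge0.65\cos(\pi/10)-0.35>1/4 .
\]
Lemma \ref{fourier}(b) with $q=d$ gives $4^{-d}\le2^C(e/d)^{d/2}(20\Delta)^d=2^C(20\sqrt e/L)^d$.
\end{proof}

\subsection{Reduction from the Gap Inner Product Problem}\label{red}

To turn a real vector into a sorted list, we round it and add it to a fixed decreasing staircase.

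\begin{lemma}\label{reduction}
Let $1\le d\le n$ and $1\le L\le\min\{M/d,\,1/(\eps d^\beta)\}$. Then $\CC(\OSS_\eps)$ and $\CC(\OSSI_\eps)$ are at least $d\log L-O(d+\log L)$, except that the bound for $\R(\OSSI_\eps)$ is smaller by $\frac d2\log\log(4L)$.
\end{lemma}

\begin{proof}
The claim is trivial if $d<4$ or $L<56$, so assume otherwise. Put
\[
K=\lfloor M/d\rfloor,\qquad r=\lfloor n/d\rfloor,\qquad\Delta_0=d^{3-\beta}/L .
\]
Then $K\ge M/(2d)\ge L/2$ and $r\ge n/(2d)$, so
\begin{equation}\label{gap}
\frac{\eps nM^2}{rK^2}\le8\eps d^3\le8\Delta_0 .
\end{equation}

\emph{The auction.} For $x\in Q$, let $\bar x_i=\lfloor K(x_i+\frac12)\rfloor/K-\frac12$, and let $h_i=d-i+\frac12$. The number $K(h_i+\bar x_i)$ is an integer in $[K(d-i),K(d-i+1))$. These $d$ integers therefore decrease and are smaller than $M$. Alice repeats each of them $r$ times and appends zeros to obtain $a\in G$. Bob builds $b\in G$ from $y$ in the same way. The optimal surplus satisfies
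\begin{equation}\label{expand}
\frac S{rK^2}=\ip{h+\bar x}{h+\bar y}=\ip xy+\ip{h+\bar x}h+\ip h{\bar y}+\rho,
\end{equation}
where
\[
\rho=\ip{\bar x}{\bar y}-\ip xy=\frac1K\Big\langle\big(K(\bar x-x),\,x\big),\ \big(\bar y,\,K(\bar y-y)\big)\Big\rangle .
\]

\emph{The correction.} Alice knows $\ip{h+\bar x}h$. Bob sends $\ip h{\bar y}\in[-d^2,d^2]$ to accuracy $\Delta_0$, using $O(\log(dL))$ bits. Each of the two vectors in the formula for $\rho$ is known to one party and has squared norm at most $2d$. So Lemma \ref{estimate} with $t=d$ estimates $\rho$ within $2d^{3-\beta}/K\le4\Delta_0$. After $O(d+\log L)$ bits in all, and except with probability $0.01$, Alice holds a number $\omega$ with
\begin{equation}\label{omega}
\Big|\frac S{rK^2}-\omega-\ip xy\Big|\le5\Delta_0 .
\end{equation}

\emph{The query.} Given $z$, Alice sets $c=\lceil rK^2(z+\omega)\rceil$. Assume \eqref{omega}. If $\ip xy\ge z+14\Delta_0$, then $S\ge rK^2(z+\omega)$, and $S\ge c$ because $S$ is an integer. If $\ip xy\le z-14\Delta_0$, then \eqref{gap} gives
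\[
S\le c-9rK^2\Delta_0<c-\eps nM^2 .
\]
Alice uses one bit to say whether $0\le c<nM^2$. If so, the parties run an optimal protocol for $\OSSI_\eps$. If not, she already knows whether $S\ge c$ and announces it. This solves $\GIP(d,14\Delta_0)$ at cost $\CC(\OSSI_\eps)+O(d+\log L)$. The error is at most $1/3+0.01<0.35$, and it is zero for $\CC=\D$. Theorem \ref{giplower}(a), with $L/14$ in place of $L$, gives the bounds for $\OSSI_\eps$. By \eqref{compare}, it also gives those for $\D(\OSS_\eps)$ and $\R^*(\OSS_\eps)$.

For $\R(\OSS_\eps)$, the parties instead compute an estimate $\tilde S$ of $S$. By \eqref{gap} and \eqref{omega}, the number $\tilde S/(rK^2)-\omega$ is within $9\Delta_0$ of $\ip xy$ with probability at least $0.65$. Alice clips it to $[-d,d]$ and announces it to accuracy $\Delta_0$, using $O(\log(dL))$ bits. Now apply Theorem \ref{giplower}(b) with $L/14$.
\end{proof}

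We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Lower bounds in parts 2 and 3.} Part 2 is Lemma \ref{reduction} with $d=n$.

For part 3, put $t=\eps^{-1/\beta}$, so that $t\le n\le M$. Fix an absolute constant $L_0$ so large that all the bounds of Lemma \ref{reduction} with $L=L_0$ are at least $d-O(1)$. For $t\ge L_0$, take $d=\lfloor t/L_0\rfloor$. Then $M/d\ge L_0$ and $1/(\eps d^\beta)=(t/d)^\beta\ge L_0$, so the lemma applies. It gives $\Omega(t)$ once $t$ exceeds an absolute constant. For smaller $t$ it is enough that one bit is needed. This holds because $\OSSI_\eps$ has inputs forcing each answer, and because $S$ takes the values $0$ and $n(M-1)^2>\eps nM^2$.

\emph{Upper bounds in parts 2 and 3.} By \eqref{compare}, it suffices to treat $\OSS_\eps$. If $L=M/n$ in part 2, Bob sends $b$ and Alice announces $S$. By \eqref{count}, this costs $n\log L+O(n+\log L)$.

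In all other cases $\eps>0$. Put $f=a/(M\sqrt n)$ and $g=b/(M\sqrt n)$, so that $S/(nM^2)=\ip fg$. Choose $0<\eta\le1$ and $t\ge1$ with $\eta^2t^{2-\beta}=\eps/4$. Fix a finite set $\mathcal N\subset\mathbb R^n$ that has a point within $\eta$ of every possible $f$. The parties exchange points $\tilde f,\tilde g\in\mathcal N$ within $\eta$ of $f,g$ and use the identity
\[
\ip fg=\ip f{\tilde g}+\ip{\tilde f}{g-\tilde g}+\ip{f-\tilde f}{g-\tilde g}.
\]
Alice knows the first term. Bob sends the second to accuracy $\eps/8$. Lemma \ref{estimate} estimates the third within $\eta^2t^{2-\beta}=\eps/4$. Alice announces the sum to accuracy $\eps/8$. The total error is at most $\eps/2$, and the cost is
\begin{equation}\label{cost}
2\log|\mathcal N|+O\big(t+\log(1/\eps)\big).
\end{equation}

For part 3, take $t=\eps^{-1/\beta}$ and $\eta=1/(2t)$. Identify $f$ isometrically with the step function in $L^2[0,1]$ that takes the values $a_i/M$ on $n$ equal intervals. Projecting the centers in Lemma \ref{entropy} onto the space of such step functions gives $\log|\mathcal N|=O(t)$. So \eqref{cost} is $O(t)$.

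For part 2 with $L=1/(\eps n^\beta)$, take $t=n$ and $\eta=1/(2n\sqrt L)$. Obtain $\mathcal N$ by rounding each $a_i/M$ down to a multiple of $\eta$. Rounding preserves the order, so
\[
|\mathcal N|\le\binom{n+\lceil1/\eta\rceil-1}n\le\big(e(1+2\sqrt L)\big)^n .
\]
Since $\log(1/\eps)=\log L+\beta\log n$, the cost \eqref{cost} is $n\log L+O(n+\log L)$.

\emph{Part 1.} If $M\ge n$, the bound on $\R^*(\OSSI)$ follows from \eqref{count} and part 2 with $\eps=0$. If $M<n$, it is trivial, because $\log N=O(n)$.

For the deterministic upper bound, Bob sends $b$ and Alice announces the answer. For the lower bound, restrict Alice to inputs of the form $(a,c)$ with $c=\|a\|^2$. This leaves an $N\times N$ communication matrix with ones on its diagonal. A one in position $(a,b)$ means that $\ip ab\ge\|a\|^2$, which implies
\[
\|a-b\|^2\le\|b\|^2-\|a\|^2 .
\]
Hence $b=a$ or $\|b\|>\|a\|$. If we order $G$ by norm, the matrix is triangular and has rank $N$, so its Boolean complement has rank at least $N-1$. Each leaf of a protocol is a rectangle and contributes at most one to the rank. A protocol of cost $C$ therefore has at least $N$ accepting leaves and $N-1$ rejecting leaves, and $2^C\ge2N-1$. As $2N-1$ is odd and greater than $1$, we get $2^C\ge2N$, that is, $C\ge\lceil\log N\rceil+1$.
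\end{proof}

\section{Discussion}\label{discussion}

When $n$ and $2^m/n$ are large, neither randomness nor entanglement changes the leading term in the number of bits needed to compute the optimal surplus. Allowing an additive error does change it, and for $2^m\ge n$ Theorem \ref{main} says by how much.

The theorem also settles the model in which entangled parties send qubits. Teleportation replaces each qubit by two bits, and superdense coding halves the long messages in our protocols. So the bounds for $\R^*$ carry over, with $\log N$ and $n\log L$ multiplied by $1/2$.

Some assumption on the tick size is needed for sending the bids to be nearly optimal. For $m=1$, the problem $\OSSI$ amounts to comparing two integers of size $O(n)$. This takes $O(\log\log n)$ bits with randomness \citep{Nisan93}, although $\log N=\log(n+1)$. We have not determined the randomized complexity for general $2^m<n$.

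Three further questions remain. We do not know whether the term $\frac n2\log\log(4L)$ can be removed from the lower bound for $\R(\OSSI_\eps)$. Our lower bounds apply to estimates with relative error $\eps/2$, since $S<nM^2$, but our protocols only guarantee additive error, and it would be useful to have tight bounds for relative error. Finally, Evren's question about the communication needed to compute the VCG revenue can also be asked at each accuracy.

\end{document}
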